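# Preconditioning and Tuning Cost Only Lower-Order Terms: Sharp Complexity of Stochastically Preconditioned SGD under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastically preconditioned SGD (SPSGD) on $L$-smooth objectives with initial gap $\Delta$, when the gradient noise has $p$-th moment at most $\sigma^p$ for some $p\in(1,2]$. Without preconditioning, the optimal gradient norm after $T$ samples is of order $R_T=(\Delta L/T)^{\frac{p-1}{3p-2}}\sigma^{\frac{p}{3p-2}}$. For preconditioners with condition number at most $\kappa$, Fang, Demmel and Lavaei obtain the leading term $\sqrt\kappa R_T$ when all parameters are known, and the rate $T^{-\frac{p-1}{2p}}$ otherwise. Under the same assumptions, we give a method with leading term $CR_T$, where $C$ is an absolute constant. The method knows none of $\Delta,L,\sigma,p,\kappa$. The guarantee holds in mean square and with high probability. The condition number, the confidence level and all logarithms appear only in lower-order terms. We also show that no tuning removes $\sqrt\kappa$ from the earlier algorithm, and we determine the minimax rate of preconditioned span methods in every parameter.

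## 1 Introduction

Our problem is to find an approximate stationary point of
$$\min_{x\in\mathbb R^d} f(x)$$
from $T$ unbiased stochastic gradients. The function $f$ is $L$-smooth and may be nonconvex. Its initial gap is at most $\Delta$, and the noise has $p$-th moment at most $\sigma^p$. Put $q=p/(p-1)\ge2$. The benchmark for the expected gradient norm is
$$R_T=\Big(\frac{\Delta L\sigma^q}{T}\Big)^{\frac1{q+2}}=\frac{(\Delta L)^{\frac{p-1}{3p-2}}\sigma^{\frac p{3p-2}}}{T^{\frac{p-1}{3p-2}}}.$$
Tuned normalized SGD attains this rate, and the rate is optimal (Zhang et al., 2020; Hübler et al., 2025; Liu and Zhou, 2025).

Optimizers such as Adam and Shampoo multiply their search direction by a random positive definite matrix $D_k$ that depends on the current sample. Fang, Demmel and Lavaei (2026), henceforth FDL, analyze the normalized update
$$m_k=\theta m_{k-1}+(1-\theta)g_k,\qquad x_{k+1}=x_k-\eta\frac{D_km_k}{\|D_km_k\|},\qquad m_0=g_1,\tag{1}$$
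for arbitrary $D_k$ with condition number at most $\kappa$. Their Theorems 4.5 and 4.6 bound the average expected gradient norm with known and unknown parameters, respectively. With the factor from their Lemma 4.9 displayed, the two bounds are of order
$$\sqrt\kappa\Big(R_T+\sqrt{\tfrac{\Delta L}T}+\sigma T^{-\frac{p-1}{2p-1}}\Big)\qquad\text{and}\qquad\sqrt\kappa\Big(\frac{\Delta+L}{T^{1/4}}+\sigma T^{-\frac{p-1}{2p}}\Big).\tag{2}$$
Preconditioning thus costs a factor $\sqrt\kappa$, and for $p<2$ unknown parameters cost a power of $T$. We remove both costs from the leading term at once.

The paper makes three contributions.

1. **Known parameters.** After an error-feedback correction is added to (1), the average expected gradient norm is at most $30R_T+8\sqrt{\kappa\Delta L/T}$ (Theorem 4.4). Every step is still taken along a preconditioned vector.

2. **Unknown parameters.** A search that keeps the progress of its successful trials returns $\hat x$ with
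$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le CR_T+\widetilde O\Big(\sqrt{\tfrac{\kappa\Delta L}{T}}+\sigma T^{-\frac{p-1}p}+\frac{\Delta+L}T\Big)$$
(Theorem 4.5). Applied to the uncorrected update, the same search attains FDL's known-parameter leading term without knowing any parameter.

3. **Lower bounds.** For large $T$, update (1) has worst-case error $\Omega(\sqrt\kappa R_T)$ for every choice of $(\eta,\theta)$ (Theorem 5.1). No preconditioned span method improves on the bound in item 1, apart from the trivial bound $\sqrt{2\Delta L}$ (Theorem 5.2).

### 1.1 Related work

**Unknown parameters.** The exponent $\frac{p-1}{2p}$ for untuned normalized SGD is due to Hübler et al. (2025) and Liu and Zhou (2025). Under light tails, grid searches match tuned SGD up to logarithmic factors in the leading term (Attia and Koren, 2024; Khaled and Jin, 2024; Zhao et al., 2026).

The closest result is that of Jiang (2026), which has no preconditioner. Given $\Delta$, it attains the optimal mean-square rate without knowing $L,\sigma,p$, with a constant depending on $p$. Without $\Delta$, its Theorem 2 multiplies the whole sample complexity by $\Gamma=S(1+\log S)^2$, where $S=1+|\log_2\Delta|$. Its Proposition 1 shows that a factor of order $S$ is necessary on some noiseless instances. The preprint arXiv:2612.51181 treats unknown $p$ in high probability by clipping.

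The optimal exponent for unknown $p$ is therefore already known when $D_k=I$. What we add is a leading term with no price of adaptation. To our knowledge, this is new even for $D_k=I$ and $p=2$.

| Result | Parameters needed | Preconditioner | Leading term |
|---|---|---|---|
| FDL, Theorem 4.5 | $\Delta,L,\sigma,p$ | arbitrary | $C\sqrt\kappa\,R_T$ |
| FDL, Theorem 4.6 | none | arbitrary | second bound in (2) |
| Jiang (2026) | $\Delta$ | $I$ | $C_pR_T$ |
| Jiang (2026) | none | $I$ | $C_p\Gamma^{\frac{p-1}{3p-2}}R_T$ |
| **Theorem 4.5 below** | **none** | **arbitrary** | $CR_T$ |

**Error feedback** originates in gradient compression (Seide et al., 2014). There, an analysis through a virtual iterate moves the compression parameter to lower-order terms (Stich and Karimireddy, 2020). We apply this idea to the rotation caused by $D_k$.

**Acceptance tests** analyzed through random walks are standard in stochastic line search (Cartis and Scheinberg, 2018; Paquette and Scheinberg, 2020), where they use function values. We estimate differences of $f$ from gradients along the path, as in Cutkosky et al. (2023). Starting from a tiny step and letting it grow follows Ivgi et al. (2023). Validation of the output follows Ghadimi and Lan (2013), with the median of batch norms used by Jiang (2026).

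**Notation.** Norms are Euclidean. We write $\mathcal N(v)=v/\|v\|$, with $\mathcal N(0)=0$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides powers of $\log T$.

## 2 Preconditioned Span Methods

To ask what preconditioning must cost, we need a class of methods that cannot simply discard $D_k$.

**Definition 2.1.** In iteration $k$, a *preconditioned span method* receives a stochastic gradient $g_k$ at $x_k$ and selects
$$v_k\in\operatorname{span}\{g_1,\dots,g_k,\ D_1v_1,\dots,D_{k-1}v_{k-1}\}.$$
It then receives $D_kv_k$ and selects
$$x_{k+1}\in x_1+\operatorname{span}\{D_1v_1,\dots,D_kv_k\}.$$
After $T$ iterations it outputs $x_{T+1}$. Its choices may be random. The matrix $D_k$ may depend on everything before it, including $g_k$ and $v_k$.

The class contains (1), its clipped variants, minibatching and restarts. Our algorithms use at most two products per gradient, and our proofs allow different matrices in the two products. With $T$ gradients they are therefore span methods with at most $2T$ iterations.

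## 3 Takeaway: Rotations and Slopes

After normalization, a preconditioner can only rotate a vector. Put
$$c_\kappa=\frac{2\sqrt\kappa}{\kappa+1}\in\Big[\frac1{\sqrt\kappa},\frac2{\sqrt\kappa}\Big],\qquad s_\kappa=\sqrt{1-c_\kappa^2}=\frac{\kappa-1}{\kappa+1}.$$
The largest possible rotation is given by the classical Kantorovich inequality.

**Lemma 3.1.** If $D$ is symmetric positive definite with condition number at most $\kappa$, then $\langle v,Dv\rangle\ge c_\kappa\|v\|\|Dv\|$ for all $v$. Conversely, if $u,v$ are unit vectors with $\langle u,v\rangle=c_\kappa$, then $\mathcal N(Dv)=u$ for some such $D$.

**Rotations.** In (1), possibly only a fraction $c_\kappa$ of the step points along the momentum, while the momentum error acts on the whole step. This produces the factor $\sqrt\kappa$. If the unwanted displacement is stored and fed back, it contracts by a factor $s_\kappa$ at each correction. It then stays below $\kappa\eta$, whatever the noise does.

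**Slopes.** A grid search loses a logarithm because it gives each candidate a small share of the budget. We instead run short trials from a common checkpoint. A trial is kept if $f$ decreased steeply enough per unit of path length. Since we use the largest step size that still works, almost every kept trial makes as much progress as the tuned method guarantees, up to a constant. A constant fraction of the trials are kept.

## 4 Corrected Normalization Attains the Optimal Rate

Algorithm 1 maintains a virtual point $z_k$, at which no gradient is queried.

> **Algorithm 1: SPSGD with corrected normalization**
>
> **Input:** points $x_1,z_1$, step size $\eta$, window $B\ge1$, threshold $\gamma\in[0,1]$, length $n$.
>
> Set $\theta=1-1/B$ and $m_0=0$. For $k=1,\dots,n$:
>
> 1. Draw $g_k$ at $x_k$. Set $m_k=\theta m_{k-1}+(1-\theta)g_k$ and $d_k=\mathcal N(D_km_k)$.
> 2. If $\langle d_k,m_k\rangle\ge\gamma\|m_k\|$, take a *plain step*:
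> $$u_k=d_k,\qquad z_{k+1}=z_k-\eta u_k,\qquad x_{k+1}=x_k-\eta d_k.$$
> 3. Otherwise take a *corrected step*:
> $$u_k=\mathcal N(m_k),\qquad z_{k+1}=z_k-\eta u_k,\qquad r_k=x_k-z_{k+1},$$
> $$d_k'=\mathcal N(D_kr_k),\qquad x_{k+1}=x_k-\langle r_k,d'_k\rangle d'_k.$$

For $\gamma=0$ every step is plain, and the algorithm is (1) started from $m_0=0$. For $\gamma=1/2$ a step is corrected only if $D_k$ turns the momentum by more than $60^\circ$. To treat all thresholds together, put
$$\chi=\min\{1/\gamma,\sqrt\kappa\},\qquad \nu=\begin{cases}1,&\gamma=0,\\ \kappa,&\gamma>0.\end{cases}$$
Thus $\chi\le2$ for $\gamma=1/2$, and $\chi=\sqrt\kappa$ for $\gamma=0$.

We use the assumptions of FDL, with the conditioning on the past made explicit.

**Assumption 4.1.** The gradient of $f$ is $L$-Lipschitz, and the initial point satisfies $f(x_{\rm in})-\inf f\le\Delta$, where $L,\Delta>0$.

**Assumption 4.2.** If $g$ is drawn at $x$, then conditionally on the past, $\zeta=g-\nabla f(x)$ has mean zero and $\mathbb E\|\zeta\|^p\le\sigma^p$.

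**Assumption 4.3.** Each $D_k$ is symmetric positive definite with condition number at most $\kappa$. It may depend arbitrarily on the past and on $g_k$.

Assumption 4.1 implies $\|\nabla f(x_{\rm in})\|\le\sqrt{2\Delta L}$. Appendix A contains the proofs for this section.

### 4.1 When the problem parameters are known

**Theorem 4.4.** Let Assumptions 4.1–4.3 hold. Run Algorithm 1 from $x_1=z_1=x_{\rm in}$ with $n=T$,
$$B=\max\{1,(\sigma/R_T)^q\},\qquad\eta=\sqrt{\frac{\Delta}{2L(B+\nu)T}},$$
where $B=1$ if $\sigma=0$. Then
$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(x_k)\|\le\chi\Big(15R_T+4\sqrt{\frac{\nu\Delta L}T}\Big).$$

For $\gamma=1/2$, gradient norm $O(\epsilon)$ is reached after
$$\frac{\Delta L}{\epsilon^2}\Big(\kappa+\Big(\frac\sigma\epsilon\Big)^q\Big)$$
samples. The first bound in (2) requires $\kappa^{1+q/2}\frac{\Delta L}{\epsilon^2}(\sigma/\epsilon)^q$. The saving in the leading term is a factor $\kappa^2$ at $p=2$, and it grows as the tails get heavier.

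### 4.2 When no problem parameter is known

Fix a budget $T\ge2$, a confidence level $\delta\in(0,1)$ and an integer $J\ge1$. Set
$$\ell=\lceil\log_2T\rceil+1,\qquad K=(2J+1)\ell,\qquad s=\lceil2\log_2(10K/\delta)\rceil,$$
$$\Lambda=s^2K,\qquad b=\lfloor T/(13\Lambda)\rfloor,\qquad n=sb.$$
The default is $J=\ell$, for which $\Lambda=O(\ell^2\log^2(\ell/\delta))$ and $2^{-J}\le1/T$. The *candidates* are the $K$ pairs
$$(\eta,B)=(2^j/T,\ 2^i),\qquad -J\le j\le J,\quad0\le i<\ell.$$

We use two estimators, each costing $n$ fresh gradients. The median of $s$ numbers means the $\lceil s/2\rceil$-th smallest.

- **Norm estimate at $y$.** Draw $s$ batches of $b$ gradients at $y$. Return the median of the norms of the batch means.

- **Slope estimate of a run.** For $j=1,\dots,b$, let $U_j=z_{(j-1)s+1}-z_{js+1}$ and draw a gradient $g'_j$ at $x_{(j-1)s+1}$. Form $\frac1{n\eta}\sum_j\langle g'_j,U_j\rangle$. Do this $s$ times and return the median.

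For a run of Algorithm 1, define the observable quantity
$$\hat c=\min_{k\le n}\frac{\langle u_k,m_k\rangle}{\|m_k\|},$$
reading $0/0$ as $1$. The test in step 2 and Lemma 3.1 give $1/\chi\le\hat c\le1$.

> **Algorithm 2: Parameter-free SPSGD**
>
> **Input:** $x_{\rm in},T,\delta,J,\gamma$. If $b=0$, return $x_{\rm in}$.
>
> Give each candidate $s$ credits. Set the cap to $2^{-J}/T$ and the checkpoint to $(x_{\rm in},x_{\rm in})$. Let $H_0$ be the norm estimate at $y_0=x_{\rm in}$.
>
> For rounds $r=1,\dots,4sK$:
>
> 1. Among candidates with positive credit and $\eta$ at most the cap, choose one with the largest $\eta$. If there is none, leave the loop.
> 2. Run Algorithm 1 with this candidate for $n$ steps from the checkpoint.
> 3. Draw $y_r$ uniformly from the run's points $x_1,\dots,x_n$. Compute the norm estimate $H_r$ at $y_r$ and the slope estimate $\hat P_r$ of the run.
> 4. If $\hat P_r\ge\hat cH_r/12$, *accept*: move the checkpoint to $(x_{n+1},z_{n+1})$, give the candidate one credit, and replace the cap by $\max\{\text{cap},2\eta\}$. Otherwise *reject*: take one credit from the candidate.
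>
> Return the point $\hat x=y_r$, $r\ge0$, with the smallest $H_r$.

The algorithm draws at most $(12sK+1)n\le13\Lambda b\le T$ gradients. It never evaluates $f$.

**Theorem 4.5 (main result).** Let Assumptions 4.1–4.3 hold. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\|\nabla f(\hat x)\|\le C\chi\left[R_T+\sqrt{\frac{\Lambda\nu\Delta L}T}+\sigma\Big(\frac\Lambda T\Big)^{\frac{p-1}p}+2^{-J}(\Delta+L)\right],\tag{3}$$
where $C$ is an absolute constant. If $\delta\le1/T$, the same bound holds for $(\mathbb E\|\nabla f(\hat x)\|^2)^{1/2}$.

**Remark 4.6.** Take $\gamma=1/2$, $J=\ell$ and $\delta=1/T$. Up to logarithms, the last three terms in (3) decay with exponents $1/2$, $1/q$ and $1$. All three exceed $1/(q+2)$. Hence one algorithm satisfies
$$\limsup_{T\to\infty}\ \sup\frac{(\mathbb E\|\nabla f(\hat x)\|^2)^{1/2}}{R_T}\le C$$
for all $\Delta,L,\sigma>0$, $p\in(1,2]$ and $\kappa\ge1$. The supremum is over all instances with these parameters.

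### 4.3 The correction confines $\kappa$ to an additive term

Both theorems rest on one pathwise inequality. For a run of Algorithm 1, let $a_{k,t}=(1-\theta)\theta^{k-t}/(1-\theta^k)$, with $0^0=1$, and define
$$G=\frac1n\sum_{k=1}^n\|\nabla f(x_k)\|,\qquad P=\frac{f(z_1)-f(z_{n+1})}{n\eta},\qquad X=\frac1n\sum_{k=1}^n\Big\|\sum_{t=1}^ka_{k,t}\zeta_t\Big\|.$$
These are the average gradient norm, the true slope and the average momentum noise.

**Lemma 4.7.** Let Assumptions 4.1–4.3 hold and put $\rho=(\nu-1)/2$.

(a) If $\eta\le\bar\eta$ and $\|x_1-z_1\|\le\rho\bar\eta$, then $\|x_k-z_k\|\le\rho\bar\eta$ for all $k\le n+1$, and
$$\hat c\,G\le P+2L\eta B+2L\nu\bar\eta+2X.$$

(b) Conditionally on the past before the run, $\mathbb EX\le2\sigma B^{-1/q}+4\sigma n^{-1/q}$.

## 5 Which Costs Are Unavoidable?

Appendix B contains the proofs for this section.

### 5.1 Without correction

The factor $\sqrt\kappa$ in (2) is a property of the update itself.

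**Theorem 5.1.** Let $\kappa\ge14$ and $\sigma>0$, and let $T$ be large enough that $\sqrt\kappa R_T\le\min\{\sigma,\sqrt{\Delta L}\}$. For every $\eta>0$ and $\theta\in[0,1)$, there is an instance satisfying Assumptions 4.1–4.3 on which (1) has
$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla f(x_k)\|\ge\frac{\sqrt\kappa}{64}R_T.$$

### 5.2 With any correction

**Theorem 5.2.** There is an absolute constant $c_0>0$ with the following property. For all $\Delta,L,\sigma,p,\kappa,T$, there is an instance satisfying Assumptions 4.1–4.3 on which every preconditioned span method has
$$\mathbb E\|\nabla f(x_{T+1})\|\ge c_0\min\Big\{\sqrt{\Delta L},\ R_T+\sqrt{\frac{\kappa\Delta L}T}\Big\}.$$

The term $R_T$ is known; the term containing $\kappa$ is the new part. Returning $x_{\rm in}$ attains the first entry of the minimum. By Theorem 4.4, returning a random iterate of Algorithm 1 with $\gamma=1/2$ attains the second. The minimum is therefore the minimax rate of the class, up to absolute constants.

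## 6 Discussion

### 6.1 Where the price of adaptation is paid

Write $\mathsf D=\Delta L/\epsilon^2$ and $\mathsf m=(\sigma/\epsilon)^q$. Take $\gamma=1/2$ and suppose $2^{-J}(\Delta+L)\le\epsilon$. Theorem 4.5 gives gradient norm $O(\epsilon)$ as soon as
$$T\ge\mathsf D\mathsf m+\Lambda(\kappa\mathsf D+\mathsf m).$$
For $\kappa=1$, Jiang's corresponding complexity is $C_p\Gamma(1+\mathsf D)(1+\mathsf m)$. Jiang's lower bound shows that an unknown scale has a price. Theorem 4.5 shows that this price need not multiply the dominant product $\mathsf D\mathsf m$.

### 6.2 Limitations and future work

We have not optimized the constants or the logarithms in $\Lambda$. When $\mathsf D$ or $\mathsf m$ is below $\Lambda$, Jiang's bound can be the smaller one. That method also needs no horizon.

The correction is a worst-case safeguard. It cancels large rotations even when they happen to be useful. Choosing $\gamma=0$ keeps them, at the cost of $\sqrt\kappa$ in the guarantee. It remains open which structural conditions on $D_k$ make the correction unnecessary.

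## 7 Conclusion

Under heavy-tailed noise, an arbitrary stochastic preconditioner adds $\Theta(\kappa\Delta L/\epsilon^2)$ to the worst-case complexity of span methods. The dominant stochastic term is unchanged, and it can be attained up to an absolute constant in the error without knowing any problem parameter.

## Appendix A. Proofs for Sections 3 and 4

We use the vector form of the von Bahr–Esseen inequality (FDL, Lemma 4.10). It states that martingale differences $Y_t\in\mathbb R^d$ satisfy
$$\mathbb E\Big\|\sum_tY_t\Big\|^p\le2^{2-p}\sum_t\mathbb E\|Y_t\|^p,\qquad p\in(1,2].$$
Suppose that $\mathbb E\|Y_t\|^p\le\sigma^p$ and that the deterministic weights $a_t\ge0$ sum to one. Jensen's inequality then gives
$$\mathbb E\Big\|\sum_ta_tY_t\Big\|\le2\sigma\Big(\sum_ta_t^p\Big)^{1/p}\le2\sigma\big(\max_ta_t\big)^{1/q}.\tag{4}$$

### A.1 Proof of Lemma 3.1

Scale $D$ so that its spectrum lies in $[1,\kappa]$. Then $(D-I)(\kappa I-D)\succeq0$, so
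$$(\kappa+1)\langle v,Dv\rangle\ge\|Dv\|^2+\kappa\|v\|^2\ge2\sqrt\kappa\,\|v\|\|Dv\|.$$
Equality holds for $D=\operatorname{diag}(1,\kappa,1,\dots,1)$ and $v=(\sqrt\kappa,1,0,\dots,0)$. Any two pairs of unit vectors with the same inner product differ by an orthogonal map. Conjugating $D$ by that map proves the converse. ∎

### A.2 Proof of Lemma 4.7

(a) A plain step leaves $x_k-z_k$ unchanged. A corrected step occurs only if $\gamma>0$, in which case $\rho=(\kappa-1)/2$. It gives $x_{k+1}-z_{k+1}=r_k-\langle r_k,d_k'\rangle d_k'$. By Lemma 3.1 and induction,
$$\|x_{k+1}-z_{k+1}\|\le s_\kappa\|r_k\|\le s_\kappa(\rho+1)\bar\eta=\rho\bar\eta.$$

We now apply the descent argument of Cutkosky and Mehta (2020) to $z_k$. Let
$$\tilde m_k=\frac{m_k}{1-\theta^k}=\sum_{t\le k}a_{k,t}g_t,\qquad e_k=\tilde m_k-\nabla f(z_k).$$
Under the weights $a_{k,t}$, the lag $k-t$ is a geometric variable conditioned to be less than $k$. Its mean is therefore at most $\theta/(1-\theta)=B-1$. Since $\|x_t-z_k\|\le\rho\bar\eta+(k-t)\eta$,
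$$\|e_k\|\le\Big\|\sum_ta_{k,t}\zeta_t\Big\|+L\eta(B-1)+L\rho\bar\eta.$$
Smoothness, $\|u_k\|\le1$ and $\hat c\le1$ give
$$\begin{aligned}\frac{f(z_k)-f(z_{k+1})}\eta+\frac{L\eta}2&\ge\langle\nabla f(z_k),u_k\rangle\ge\hat c\|\tilde m_k\|-\|e_k\|\\&\ge\hat c\|\nabla f(x_k)\|-L\rho\bar\eta-2\|e_k\|.\end{aligned}$$
Average over $k$, and use $2(B-1)+\frac12\le2B$ and $3\rho\le2\nu$.

(b) Since $\theta^k\le(1+k/B)^{-1}$, we have $\max_ta_{k,t}\le1/B+1/k$. By (4), the $k$-th summand of $X$ has mean at most $2\sigma(B^{-1/q}+k^{-1/q})$. Finally, $\frac1n\sum_{k\le n}k^{-1/q}\le pn^{-1/q}\le2n^{-1/q}$. ∎

### A.3 Proof of Theorem 4.4

The definitions give
$$\sigma B^{-1/q}\le R_T,\qquad\frac{\Delta LB}T=\max\Big\{\frac{\Delta L}T,R_T^2\Big\}.$$

Suppose $B\le T$. Then $\sigma T^{-1/q}\le R_T$ as well. Lemma 4.7 with $\bar\eta=\eta$ yields
$$\frac{\mathbb EG}\chi\le\frac\Delta{\eta T}+2L\eta(B+\nu)+12R_T=\sqrt{\frac{8\Delta L(B+\nu)}T}+12R_T\le15R_T+4\sqrt{\frac{\nu\Delta L}T}.$$

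Suppose $B>T$. Then $B>1$, so $\Delta L=TR_T^2/B<R_T^2$. Every iterate is within $\eta T+\rho\eta$ of $x_{\rm in}$. Hence
$$\|\nabla f(x_k)\|\le\sqrt{2\Delta L}+L\eta T+L\eta\nu\le3R_T+\sqrt{\nu\Delta L/T},$$
which suffices because $\chi\ge1$. ∎

### A.4 Proof of Theorem 4.5

If $b=0$, then $T<13\Lambda$, and (3) follows from $\|\nabla f(x_{\rm in})\|\le\sqrt{2\Delta L}$. Assume from now on that $b\ge1$, so that
$$sKn=\Lambda b\ge T/26.\tag{5}$$
Define
$$\varepsilon=R_T+\sqrt{\nu\Delta L/b}+\sigma b^{-1/q}+2^{-J}(\Delta+L).$$
By (5) and $q\ge2$, this is at most six times the bracket in (3). We show that $\|\nabla f(\hat x)\|\le1432\chi\varepsilon$ with probability at least $1-\delta$.

**Step 1: the medians are accurate.** The target of a norm estimate at $y$ is $\|\nabla f(y)\|$. The target of a slope estimate is
$$\tilde P=\frac1{n\eta}\sum_{j=1}^b\langle\nabla f(x_{(j-1)s+1}),U_j\rangle.$$
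The error of one slope repetition is $\frac1b\sum_j\langle\zeta'_j,U_j/(s\eta)\rangle$, where $\zeta_j'$ is the noise in $g_j'$. The vectors $U_j/(s\eta)$ have norm at most one and are fixed before these samples are drawn.

By (4), each of the $s$ repetitions of either estimator has conditional mean absolute error at most $2\sigma b^{-1/q}\le2\varepsilon$. For $t\ge1$, its error exceeds $32t\varepsilon$ with conditional probability at most $1/(16t)$. The median has so large an error only if at least $s/2$ repetitions do. A union bound over subsets gives
$$\Pr(\text{the median's error exceeds }32t\varepsilon)\le2^s(16t)^{-s/2}=2^{-s}t^{-s/2}.\tag{6}$$
Let $\mathcal E_1$ be the event that every computed median is within $32\varepsilon$ of its target. Then $\Pr(\mathcal E_1^c)\le(8sK+1)2^{-s}$.

If $\varepsilon^2>\Delta L$, then on $\mathcal E_1$ we already have
$$\|\nabla f(\hat x)\|\le H_0+32\varepsilon\le\sqrt{2\Delta L}+64\varepsilon\le66\varepsilon.$$
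In Steps 2–5 we therefore assume $\varepsilon^2\le\Delta L$.

**Step 2: reference candidates.** We have $2^{-J}\le\varepsilon/L\le\Delta/\varepsilon\le2^J$. Thus the grid contains a step size $\eta_*$ with
$$\frac\Delta{2\varepsilon T}<\eta_*\le\frac\Delta{\varepsilon T}.\tag{7}$$
Let $B_0=\max\{1,(\sigma/\varepsilon)^q\}$. Since $B_0\le b\le T$, the grid contains a window $B_*\in[B_0,2B_0)$. The inequalities $\Delta L/T\le\varepsilon^2$ and $\Delta L\sigma^q/T\le\varepsilon^{q+2}$ give
$$L\eta_*B_*\le2\varepsilon,\qquad\sigma B_*^{-1/q}\le\varepsilon.\tag{8}$$
Call the candidates $(\eta,B_*)$ with $\eta\le\eta_*$ *reference candidates*.

Call a round that uses a reference candidate *typical* if $X\le36\varepsilon$ and $\|\nabla f(y_r)\|\le6G$. Lemma 4.7(b) gives $\mathbb EX\le6\varepsilon$. Given the run, $\|\nabla f(y_r)\|$ has mean $G$. By Markov's inequality, the round is typical with probability at least $2/3$, conditionally on the earlier rounds.

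Fix a reference candidate. Let $W_r$ be the number of its atypical rounds minus the number of its typical rounds, up to round $r$. Since $\frac13\cdot2+\frac23\cdot\frac12=1$, the process $2^{W_r}$ is a nonnegative supermartingale started at $1$. By the maximal inequality, $W_r$ ever reaches $s$ with probability at most $2^{-s}$.

Let $\mathcal E_2$ be the event that this happens for no reference candidate. Since $s\ge6$, we have $s\le2^{s/2}$, and so
$$\Pr(\mathcal E_1^c\cup\mathcal E_2^c)\le(8sK+1+K)2^{-s}\le10K2^{-s/2}\le\delta.$$

Work on $\mathcal E_1\cap\mathcal E_2$. It suffices to show that some $H_r$ is at most $1400\chi\varepsilon$. Suppose not. Then in every round
$$\hat cH_r>1400\varepsilon.\tag{9}$$

**Step 3: accepted rounds decrease $f$.** Put $\bar\eta=\Delta/(n\varepsilon)$. The definition of $\varepsilon$ gives
$$Ls\nu\bar\eta=\frac{\nu\Delta L}{b\varepsilon}\le\varepsilon.\tag{10}$$
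We claim that at the start of each round, the cap is at most $\bar\eta$ and the checkpoint $(x,z)$ satisfies $\|x-z\|\le\rho\bar\eta$ and $f(z)\le f(x_{\rm in})$. This holds initially, because $2^{-J}/T\le\eta_*\le\bar\eta$.

Suppose the claim holds at the start of round $r$. Then Lemma 4.7(a) applies to that round. For $k=(j-1)s+1$, smoothness gives
$$\big|f(z_k)-f(z_{k+s})-\langle\nabla f(x_k),U_j\rangle\big|\le\tfrac L2\|U_j\|^2+L\rho\bar\eta\|U_j\|\le s\eta\cdot L\bar\eta\big(\tfrac s2+\rho\big).$$
Sum over $j$ and divide by $n\eta$. Since $s/2+\rho\le s\nu$, (10) shows that the true slope $P_r$ is within $\varepsilon$ of $\tilde P$. Hence
$$|\hat P_r-P_r|\le33\varepsilon.\tag{11}$$
A rejection changes neither the cap nor the checkpoint. After an acceptance, (9) and (11) give
$$P_r\ge\tfrac{1400}{12}\varepsilon-33\varepsilon\ge80\varepsilon.\tag{12}$$
So $f(z)$ decreases by at least $80\varepsilon n\eta$. This decrease cannot exceed $\Delta$, and therefore $2\eta\le\bar\eta$. The new cap is thus at most $\bar\eta$, and Lemma 4.7(a) bounds the new $\|x-z\|$. This proves the claim. In particular, (11) holds in every round and (12) holds in every accepted round.

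**Step 4: reference candidates keep positive credit.** In a typical round, Lemma 4.7(a) together with (8), (10) and (11) gives
$$\hat cG\le P_r+(4+2+72)\varepsilon\le\hat P_r+111\varepsilon.$$
Therefore
$$\hat cH_r\le6\hat cG+32\varepsilon\le6\hat P_r+698\varepsilon.$$
By (9), this forces $\hat P_r\ge\hat cH_r/12$, so the round is accepted. The credit of a reference candidate is thus always at least $s-W_r>0$.

**Step 5: counting.** By Step 4, the loop completes all $4sK$ rounds, and each round uses a step size at least $\min\{\text{cap},\eta_*\}$. An accepted round with $\eta<\eta_*$ therefore has $\eta$ equal to the cap, and it doubles the cap. There are at most $2J\le sK/2$ such rounds.

Let $A$ be the number of accepted rounds. The total credit is nonnegative, so $sK+A-(4sK-A)\ge0$. That is, $A\ge3sK/2$. At least $sK$ accepted rounds thus have $\eta\ge\eta_*$. By (5), (7) and (12), the total decrease of $f$ along the checkpoints is at least
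$$sK\cdot n\eta_*\cdot80\varepsilon>\frac T{26}\cdot\frac\Delta{2\varepsilon T}\cdot80\varepsilon>\Delta.$$
This contradicts Assumption 4.1 and proves the high-probability bound.

**Step 6: mean square.** Let $Z$ be the largest error among the norm estimates. By (6), $s\ge6$ and $(4sK+1)2^{-s}\le1$, we have $\Pr(Z>32t\varepsilon)\le t^{-3}$ for $t\ge1$. Hence $\mathbb EZ^2\le3(32\varepsilon)^2$.

Comparison with $y_0$ always gives $\|\nabla f(\hat x)\|\le\sqrt{2\Delta L}+2Z$. Use this on the failure event. Minkowski's inequality then yields
$$\big(\mathbb E\|\nabla f(\hat x)\|^2\big)^{1/2}\le1432\chi\varepsilon+\sqrt{2\delta\Delta L}+64\sqrt3\,\varepsilon.$$
For $\delta\le1/T$, the middle term is at most $\sqrt2\,\varepsilon$. ∎

## Appendix B. Proofs for Section 5

Throughout this appendix, $c=c_\kappa$.

### B.1 Proof of Theorem 5.1

Since $\kappa\ge14$, we have $c\le1/2\le s_\kappa$. Put $B=1/(1-\theta)$ and $\varepsilon=R_T/(16c)$. Then
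$$\frac{\sqrt\kappa R_T}{32}\le\varepsilon\le\frac{\min\{\sigma,\sqrt{\Delta L}\}}{16}.$$
It suffices to construct an instance on which, with probability at least $1/2$, all $T$ iterates have gradient norm $\varepsilon$. One of the following cases holds:

- **Case A:** $L\eta B\ge4c\varepsilon$.
- **Case B:** $2c\varepsilon\eta T\le\Delta$.
- **Case C:** $L\eta B<4c\varepsilon$ and $\sigma B^{-1/q}\ge R_T$.

Indeed, if all three fail, then
$$R_T^{q+2}=\frac{\Delta L\sigma^q}T<2c\varepsilon\cdot L\eta B\cdot R_T^q<8(c\varepsilon)^2R_T^q<R_T^{q+2},$$
which is impossible. Below, $\psi(t)=\min\{\varepsilon,\max\{0,\varepsilon+Lt\}\}$.

**Case A: momentum lag sustains an orbit.** Identify $\mathbb R^2$ with $\mathbb C$. Define $\omega\in(0,\pi)$ and $r$ by
$$\tan\frac\omega2=\frac{(1-\theta)c}{(1+\theta)s_\kappa},\qquad r=\frac\eta{2\sin(\omega/2)}.$$
Then $r\ge\eta Bs_\kappa/(2c)\ge\varepsilon/L$. Let $f(x)=\int_0^{|x|}\psi(t-r)\,dt$. The radial derivative is $L$-Lipschitz and vanishes at $0$, so $f$ is $L$-smooth. On the circle $|x|=r$, the gradient is $\varepsilon x/r$ and the gap is $\varepsilon^2/(2L)\le\Delta$.

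Consider the sequences
$$x_k=re^{i\omega k},\qquad m_k=\mu e^{i\omega k},\qquad\mu=\frac{(1-\theta)\varepsilon}{1-\theta e^{-i\omega}}.$$
They satisfy the momentum recursion with exact gradients. Also $|x_k-x_{k+1}|=\eta$ and $|\mu|\le\varepsilon$. The ratio $(x_k-x_{k+1})/m_k$ is a positive multiple of
$$(1+\theta)\sin\tfrac\omega2-i(1-\theta)\cos\tfrac\omega2,$$
and hence of $c-is_\kappa$. By Lemma 3.1, some admissible $D_k$ produces exactly this step.

Start at $x_1=re^{i\omega}$. Let the first noise be $\pm(\mu-\varepsilon)e^{i\omega}$ with equal probabilities, and let all later gradients be exact. The noise has norm at most $2\varepsilon\le\sigma$. With probability $1/2$ we have $m_1=g_1=\mu e^{i\omega}$, and then the iterates stay on the circle.

**The instance for Cases B and C.** Work in $\mathbb R^{T+1}$ with orthonormal basis $e_0,\dots,e_T$, and start at $0$. Let $a=\Delta/(2\varepsilon)$ and
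$$f(x)=\int_{-\infty}^{\langle e_0,x\rangle}\psi(t+a)\,dt.$$
This function is $L$-smooth with gap $\Delta/2+\varepsilon^2/(2L)\le\Delta$. Its gradient is $\varepsilon e_0$ on the half-space $\langle e_0,x\rangle\ge-a$.

Let $h=\lceil B/2\rceil\le B$. The noise is $\zeta_k=\xi_k\sigma h^{1/p}e_k$. Here the $\xi_k$ are independent, equal to $\pm1$ with probability $1/(2h)$ each, and zero otherwise. Assumption 4.2 holds.

We analyze the run with constant true gradient $\varepsilon e_0$. It agrees with the actual run until it leaves the half-space. In this run $m_k=\varepsilon e_0+w_k$ with $w_k\perp e_0$. Let $\phi_k=\arctan(\|w_k\|/\varepsilon)$. By Lemma 3.1, we can choose $D_k$ so that $d_k=\mathcal N(D_km_k)$ makes the angle $\phi_k+\arccos c$ with $e_0$. In particular $\langle e_0,d_k\rangle\le c$.

**Case B: the steps are too short.** The displacement along $-e_0$ is at most $c\eta T\le a$. The run never leaves the half-space.

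**Case C: noise reverses the steps.** Let $I_k$ indicate that $\xi_t\ne0$ for some $t\in(k-h,k]$. Bernoulli's inequality gives $\theta^{h-1}\ge1/2$. The noises are mutually orthogonal, so $I_k=1$ implies
$$\|w_k\|\ge\frac{\sigma h^{1/p}}{2B}\ge\frac{\sigma B^{-1/q}}4\ge4c\varepsilon.$$
Since $\tan(2\arcsin c)=2cs_\kappa/(1-2c^2)\le4c$, this gives $\phi_k\ge2\arcsin c$, and so $\langle e_0,d_k\rangle\le-c$. Thus for every $k$,
$$\langle e_0,d_k\rangle\le c(1-2I_k).$$

For $k\ge h$ we have $\Pr(I_k=0)=(1-1/h)^h\le1/e$. Along each residue class modulo $h$, these indicators are independent and identically distributed. The partial sums of $1-2I_k$ along one class therefore form a simple random walk with upward probability at most $1/e$. Its supremum has mean at most $\sum_{j\ge1}(e-1)^{-j}<2$. Adding the $h$ classes and the first $h-1$ terms,
$$\mathbb E\max_{0\le k\le T}\sum_{t\le k}(1-2I_t)\le3h.$$
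By Markov's inequality, with probability at least $1/2$ the displacement along $-e_0$ never exceeds
$$6c\eta h\le24c^2\varepsilon/L\le6\varepsilon/L\le a.$$
On this event the run stays in the half-space. ∎

### B.2 Proof of Theorem 5.2

We modify the chain construction of Carmon et al. (2020). Each link receives extra coordinates, and displacement in those coordinates cancels progress along the link.

**The function.** Fix three $C^2$ functions on $\mathbb R$ with bounded first and second derivatives:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\Phi$ is bounded, nonpositive and nonincreasing, with $\Phi'\le-1$ on $[-1,2]$.
- $\Xi$ is nonincreasing, equals $0$ on $[0,\infty)$, and has $\Xi'=-1$ on $(-\infty,-1]$.

For integers $N\ge1$ and $h\ge0$, write $x$ as $N$ blocks $(a_j,w_j)\in\mathbb R\times\mathbb R^h$. Set $y_0=2$ and
$$y_j=a_j+1-\sqrt{1+\|w_j\|^2},\qquad f_0(x)=F(y)=\sum_{j=1}^N\big[\Psi(y_{j-1})\Phi(y_j)+\Xi(y_j)\big].$$
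Then
$$\frac{\partial f_0}{\partial a_j}=\partial_jF=\Psi(y_{j-1})\Phi'(y_j)+\Xi'(y_j)+\Psi'(y_j)\Phi(y_{j+1}),\tag{13}$$
where the last term is absent for $j=N$. Also
$$\nabla_{w_j}f_0=-\partial_jF\cdot\frac{w_j}{\sqrt{1+\|w_j\|^2}}.\tag{14}$$
We need three properties.

(i) *For an absolute constant $C_0$, the function $f_0$ is $C_0$-smooth, $|\partial_jF|\le C_0$, and $f_0(0)-\inf f_0\le C_0N$.* The Hessian of $F$ is tridiagonal with bounded entries, and (13) is bounded. Each $y_j$ depends only on its own block, with gradient norm at most $\sqrt2$ and Hessian norm at most $1$. The chain rule gives smoothness. The gap bound follows from $F(0)\le0$ and $F\ge-N\sup|\Phi|$.

(ii) *If $y_N<2$, then $\|\nabla f_0\|\ge1$.* All terms in (13) are nonpositive. At the first $j$ with $y_j<2$, we get $\partial_jF\le\Phi'(y_j)+\Xi'(y_j)\le-1$.

(iii) *If the blocks of $x$ after $j$ vanish and $y_j\le1$, then the blocks of $\nabla f_0(x)$ after $j$ vanish.* This follows from (13), (14) and $\Xi'(0)=\Psi'(0)=\Psi(0)=0$.

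For $\varepsilon>0$, put $\tau=C_0\varepsilon/L$ and $f(x)=\varepsilon\tau f_0(x/\tau)$, with initial point $0$. Assumption 4.1 holds whenever
$$C_0^2N\varepsilon^2\le\Delta L.\tag{15}$$
By (ii), the gradient norm of $f$ is at least $\varepsilon$ wherever $y_N(x/\tau)<2$. Rescaling does not change spans, so we argue with $f_0$.

**The preconditioning term.** Use exact gradients and set
$$h=\Big\lfloor\frac{s_\kappa^2}{4c^2}\Big\rfloor=\Big\lfloor\frac{(\kappa-1)^2}{16\kappa}\Big\rfloor,\qquad N=\Big\lceil\frac{T+1}{h+1}\Big\rceil.$$
Since $h+1\ge\kappa/32$, we have $N\le65\max\{1,T/\kappa\}$.

Let $k_j$ be the first iteration whose gradient has a nonzero $a_j$-coordinate, with $k_j=\infty$ if there is none. For $k_j\le k<k_j+h$, let $e_k$ be the $(k-k_j+1)$-th coordinate vector of $w_j$. By (14), a gradient never introduces a new coordinate of $w_j$. Hence $e_k$ is orthogonal to all gradients and products received so far, and so to $v_k$. If $v_k\ne0$, use Lemma 3.1 to choose $D_k$ with
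$$\mathcal N(D_kv_k)=c\,\mathcal N(v_k)+s_\kappa e_k.$$
In all other cases let $D_k=I$.

We show by induction over the iterations that $k_{j+1}>k_j+h$. This also shows that the prescriptions for different $j$ do not overlap.

By (iii), all products from iterations before $k_j$ vanish on block $j$ and on all later blocks. For $k\le k_j+h$, block $j$ of $x_k$ therefore equals block $j$ of a combination
$$\sum_t\lambda_t\big(c\,\mathcal N(v_t)+s_\kappa e_t\big)$$
with at most $h$ terms. If there are no terms, the block is zero. Otherwise $|a_j|\le c\|\lambda\|_1$ and
$$\|w_j\|\ge s_\kappa\|\lambda\|_2-c\|\lambda\|_1\ge\Big(\frac{s_\kappa}{\sqrt h}-c\Big)\|\lambda\|_1\ge c\|\lambda\|_1.$$
In both cases $y_j\le1$. By (iii), the gradient at $x_k$ reveals no later block, which completes the induction.

It follows that $k_N+h\ge N(h+1)\ge T+1$, so $y_N\le1$ at the output. Choosing $\varepsilon$ with equality in (15) gives
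$$\|\nabla f(x_{T+1})\|\ge\frac1{\sqrt{65}\,C_0}\min\Big\{\sqrt{\Delta L},\sqrt{\frac{\kappa\Delta L}T}\Big\}.\tag{16}$$

**The noise term.** This part is the argument of Arjevani et al. (2023) and Zhang et al. (2020). We include it to confirm that the constant is absolute. Assume $\sigma>0$, take $h=0$ and $D_k=I$, and set
$$\varepsilon=\frac{\min\{R_T,\sqrt{\Delta L}\}}{2C_0},\qquad N=\Big\lfloor\frac{\Delta L}{C_0^2\varepsilon^2}\Big\rfloor,\qquad\beta=\min\{1,(R_T/\sigma)^q\}.$$
Then (15) holds and $N\ge\max\{4,\,2\Delta L/R_T^2\}$.

At a query point, let $j$ be the index of its last nonzero coordinate, with $j=0$ at the origin. By (iii), the gradient is supported on the first $j+1$ coordinates. If $j<N$, the oracle multiplies coordinate $j+1$ by $\xi/\beta$, where $\xi$ is a fresh Bernoulli variable with mean $\beta$.

This estimate is unbiased, and it is exact if $\beta=1$. If $\beta<1$, then $\mathbb E|\xi/\beta-1|^p\le2\beta^{1-p}$. The noise therefore has $L^p$ norm at most $2C_0\varepsilon\beta^{-1/q}\le\sigma$.

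The largest index revealed so far grows by at most one per query, and only when $\xi=1$. The expected number of queries with $\xi=1$ is $T\beta\le\Delta L/R_T^2\le N/2$. With probability at least $1/2$, the last coordinate of the output is therefore zero. Hence
$$\mathbb E\|\nabla f(x_{T+1})\|\ge\frac1{4C_0}\min\{\sqrt{\Delta L},R_T\}.\tag{17}$$
Taking the instance with the larger of the bounds (16) and (17) proves the theorem. ∎
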